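# Which Contractions Can Replace the Gradient in the Inertial Viscosity Tseng Method? A Twist Criterion in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract:** Viscosity methods for monotone inclusions converge strongly to a solution selected by a contraction $f$, which is often taken to be a gradient. We study what this hypothesis provides and how far it can be weakened. To every contraction, smooth or not, on a real Hilbert space of dimension at least three, we attach a number $\tau(f)\ge0$, its twist. It measures the failure of Frobenius integrability of $I-f$. (1) With sufficiently large harmonic viscosity weights and capped inertia, the self-adaptive inertial viscosity Tseng method has bounded $(2+K\tau(f))$-variation on solvable inclusions, where $K$ depends only on the contraction constant. (2) If $\tau(f)>0$, every method that depends continuously on the operator and converges to the selected solution has infinite $(2+\tau(f)/300)$-variation on some smooth convex problem. (3) Hence such methods can guarantee finite quadratic variation exactly when $\tau(f)=0$. This is also exactly when the selected solution is always the unique minimizer of one fixed objective over the solution set. (4) Gradients are the only contractions that keep these properties under all small shifts, and the only affine contractions that have them.

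**Keywords:** viscosity method; Tseng's method; monotone inclusion problem; variation inequality; Frobenius integrability

## 1. Introduction

Throughout, $H$ is a real Hilbert space with $\dim H\ge3$. We consider the problem

$$\text{find } x\in H \text{ such that } 0\in(A+B)x, \tag{1}$$

where $A:H\to H$ is monotone and Lipschitz continuous and $B:H\to2^H$ is maximal monotone. The solution set $\Omega$ is closed and convex. In ill-posed applications, such as deblurring, it may contain many points.

Tseng [1] proposed the weakly convergent iteration

$$\begin{cases}y_n=(I+\lambda_nB)^{-1}(I-\lambda_nA)x_n,\\ x_{n+1}=y_n-\lambda_n(Ay_n-Ax_n).\end{cases} \tag{2}$$

Moudafi [2] (see also Xu [3]) obtained strong convergence for a nonexpansive mapping $S$ by mixing in a contraction $f$:

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Sx_n. \tag{3}$$

Such a method selects from the solution set $\Omega$ the unique point $p=P_\Omega f(p)$, which we denote by $p_f(\Omega)$.

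Gibali and Thong [4] combined (2) and (3) with a self-adaptive step size. Kaewyong and Sitthithakerngkiet [5] added inertia, seeking better performance for a wider class of mappings. They took the contraction to be a gradient, $f=\nabla h$, although their convergence argument never uses the potential $h$. This raises the question of what a gradient provides, and which other contractions provide the same.

One benefit concerns the limit. If $f=\nabla h$, then $p_f(\Omega)$ minimizes $\frac12\|x\|^2-h(x)$ over $\Omega$.

A second concerns the way the limit is approached. Residual bounds for viscosity and anchored methods are known [6–8], but they do not control the distance to the limit, and effective rates of strong convergence do not exist in general [9]. What can be bounded uniformly is the *$q$-variation*

$$V_q(x)=\sup_{1\le n_0<\dots<n_m}\Big(\sum_{i<m}\|x_{n_{i+1}}-x_{n_i}\|^q\Big)^{1/q}. \tag{4}$$

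A sequence makes at most $(V_q(x)/\varepsilon)^q$ successive moves of size $\varepsilon$ or more, so a smaller exponent is a stronger guarantee.

Jones, Ostrovskii and Rosenblatt [10] proved a bound with $q=2$ for linear ergodic averages. For viscosity methods, Kohlenbach and Pinto [11] obtained rates of metastability, a weaker kind of information, in general hyperbolic spaces. For nested Galerkin approximations, Feischl [12] and Feischl and Niederkofler [13] bounded sums of $N$ squared increments by $CN^{1-\delta}$, with $\delta$ depending on the stability constants. When there is an energy functional, one can take $\delta=1$. We know of no earlier result that decides, for a given contraction, whether the quadratic bound holds.

We show that both benefits are governed by one number. In $\mathbb R^3$, with $G=I-f$, it is

$$\tau(f)=\operatorname*{ess\,sup}\frac{|\langle G,\operatorname{curl}G\rangle|}{\|G\|},$$

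and in general it is defined through three-dimensional subspaces. For every contraction $f$ with constant $\sigma$, we prove the following.

- The algorithm of [5], with $f$ in place of $\nabla h$ and the parameters of Assumption 1 and Algorithm 1, has bounded $(2+K_\sigma\tau(f))$-variation (Theorem 1).
- No method that depends continuously on $A$ and converges to $p_f(\Omega)$ can guarantee an exponent below $2+\tau(f)/300$, even for smooth convex minimization (Theorem 2).
- The selection $\Omega\mapsto p_f(\Omega)$ is the minimization of a fixed objective exactly when $\tau(f)=0$ (Theorem 3).

Thus, for each individual contraction, the best exponent exceeds $2$ by an amount comparable to its twist.

Several ideas come from other fields. The link between integrability, the absence of cycles and the existence of an objective is classical in consumer theory [14,15], and Frobenius' theorem is known for Lipschitz distributions [16]. We prove the global Hilbert space version that we need. Our lower bound is modeled on rough vertical curves in the Heisenberg group, studied by Kozhevnikov [17] and by Antonelli and Young [18], who constructed such curves with Hausdorff dimension above two. Our construction uses a variant of Lévy's C curve and a dyadic lift in the manner of Lyons and Victoir [19]. An averaging argument makes it work when $f$ is only Lipschitz continuous.

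Section 2 collects definitions and elementary lemmas. Section 3 proves the three theorems. Section 4 treats convex minimization, gradients and image filters.

## 2. Preliminaries

Fix a contraction $f:H\to H$ with constant $\sigma\in[0,1)$, and **place the origin at its fixed point**. Put $G=I-f$ and $\kappa=1-\sigma$. Then

$$\langle Gx-Gy,x-y\rangle\ge\kappa\|x-y\|^2,\qquad\|Gx-Gy\|\le2\|x-y\|,\qquad G0=0. \tag{5}$$

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\sigma$ and may change from line to line.

For a three-dimensional subspace $E\subset H$, let $g_E=P_EG|_E$. This vector field is Lipschitz, hence differentiable almost everywhere, and $\|g_E(x)\|\ge\kappa\|x\|$. Once $E$ is oriented, its curl satisfies

$$\langle\operatorname{curl}g_E,u\times v\rangle=\langle g_E'u,v\rangle-\langle g_E'v,u\rangle,\qquad\|\operatorname{curl}g_E\|\le2\sigma.$$

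**Definition 1.** *The **twist** of $f$ is*

$$\tau=\tau(f)=\sup_{\dim E=3}\ \operatorname*{ess\,sup}_{x\in E}\frac{|\langle g_E(x),\operatorname{curl}g_E(x)\rangle|}{\|g_E(x)\|}\in[0,2\sigma]. \tag{6}$$

**Definition 2.** *Write $x\preceq y$ if $\langle Gx,y-x\rangle\ge0$. A family $(z_t)$ indexed by a subset of $\mathbb R$ is a **chain** if $z_s\preceq z_t$ whenever $s<t$.*

The relation $\preceq$ need not be transitive. The point $p_f(\Omega)$ is the unique $p\in\Omega$ with $p\preceq y$ for all $y\in\Omega$.

**Definition 3.** *For $L>0$, let $\mathcal F_L$ be the set of $L$-Lipschitz gradients of convex functions on $H$ that attain their minimum. A **stable method** for $f$ on $\mathcal F_L$ is a sequence of maps $X_n:\mathcal F_L\to H$ such that:*

1. *$X_n(A_i)\to X_n(A)$ for each $n$ whenever $A_i\to A$ in $\mathcal F_L$ uniformly on bounded sets;*
2. *$X_n(A)\to p_f(A^{-1}(0))$ strongly for every $A\in\mathcal F_L$.*

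We measure increments by

$$\Delta(x,y)=\big(|\langle Gx,y-x\rangle|+\|y-x\|^2\big)^{1/2},\qquad D(x,y)=\int_0^1\langle G(x+t(y-x)),y-x\rangle\,dt. \tag{7}$$

**Lemma 1.** *The following hold.*

*(a) For all $y_0,\dots,y_m\in H$,*

$$\Big|\langle Gy_0,y_m-y_0\rangle-\sum_{i<m}\langle Gy_i,y_{i+1}-y_i\rangle\Big|\le\Big(\sum_{i<m}\|y_{i+1}-y_i\|\Big)^2.$$

*Moreover, $\Delta(y_0,y_m)\le2\sum_{i<m}\Delta(y_i,y_{i+1})$ and $\Delta(y,x)\le2\Delta(x,y)$.*

*(b) If $x\preceq y$, then $\|x\|\le\frac2\kappa\|y\|$ and $\frac\kappa2\Delta(x,y)^2\le D(x,y)\le\langle Gy,y-x\rangle\le2\Delta(x,y)^2$.*

*(c) If $x\preceq y$ and $y\preceq z$, then $\Delta(x,y)\le\frac3\kappa\Delta(x,z)$.*

**Proof.** Part (a) follows from $\|Gy_i-Gy_0\|\le2\sum_{j<i}\|y_{j+1}-y_j\|$. In (b), we have $\kappa\|x\|^2\le\langle Gx,x\rangle\le\langle Gx,y\rangle\le2\|x\|\|y\|$, and the other inequalities follow from (5). Part (c) follows from

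$$\kappa\Delta(x,y)^2\le\langle Gy,y-x\rangle\le\langle Gy,z-x\rangle\le\Delta(x,z)^2+2\Delta(x,y)\Delta(x,z).\qquad\square$$

By (a) and (c), every chain satisfies

$$\Delta(z_u,z_v)\le\tfrac{18}\kappa\,\Delta(z_s,z_t)\qquad(u,v\in[s,t]). \tag{8}$$

We use three standard facts [20]. The sum of a maximal monotone operator and an everywhere defined monotone Lipschitz operator is maximal monotone. A strongly monotone maximal monotone operator has exactly one zero. The graph of a maximal monotone operator is sequentially weak-to-strong closed.

**Lemma 2.** *Let $T$ be maximal monotone with $\Omega=T^{-1}(0)\ne\emptyset$, and let $R\ge\operatorname{dist}(0,\Omega)$. For $t>0$, let $z_t$ be the zero of $G+tT$. Then*

$$\kappa\|z_t-z_s\|^2\le(t/s-1)\langle Gz_s,z_t-z_s\rangle\qquad(s<t). \tag{9}$$

*The path $(z_t)$ is a chain, is bounded by $2R/\kappa$, is $CR$-Lipschitz in $\ln t$, and converges strongly to $p=p_f(\Omega)$ as $t\to\infty$.*

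**Proof.** Monotonicity gives $\langle Gz_s/s-Gz_t/t,z_t-z_s\rangle\ge0$, which implies (9). It also gives $z_t\preceq y$ for all $y\in\Omega$. Lemma 1(b) bounds $z_t$, and (9) then gives the Lipschitz estimate. Finally, $\kappa\|z_t-p\|^2\le\langle Gp,p-z_t\rangle$. All weak cluster points as $t\to\infty$ lie in $\Omega$, so the right side has nonpositive upper limit. $\square$

## 3. Results

We use the following conditions for the upper bound.

**Assumption 1.**

*A1 $\Omega=(A+B)^{-1}(0)$ is nonempty.*

*A2 $A$ is monotone and $L$-Lipschitz continuous, and $B$ is maximal monotone.*

*A3 $\alpha_n=a/(n+a)$ with $a\ge2/(1-\sigma)$.*

---

**Algorithm 1** The method of [5] with a general contraction and capped inertia

**Initialization:** Choose $\lambda_1>0$, $\mu\in(0,1)$, $\theta\in[0,1)$, $\beta\ge0$ and $x_0,x_1\in H$.

**Step 1.** For $n\ge1$, put $\theta_n=\min\{\theta,\beta\alpha_n^2/\|x_n-x_{n-1}\|\}$, with $\theta_n=\theta$ if $x_n=x_{n-1}$. Compute

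$$\begin{aligned}w_n&=x_n+\theta_n(x_n-x_{n-1}),\\ y_n&=(I+\lambda_nB)^{-1}(I-\lambda_nA)w_n,\\ s_n&=y_n-\lambda_n(Ay_n-Aw_n),\\ x_{n+1}&=\alpha_nf(x_n)+(1-\alpha_n)s_n.\end{aligned}$$

**Step 2.** Put $\lambda_{n+1}=\lambda_n$ if $Aw_n=Ay_n$, and otherwise

$$\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\Big\}. \tag{10}$$

---

We first bound the variation of continuous chains. The *size* of a parameter interval $[s,t]$ means $\Delta(z_s,z_t)$.

**Lemma 3.** *For each $\varepsilon\in(0,1)$ there is $N=N(\sigma,\varepsilon)$ such that, for every continuous chain, each nondegenerate interval of size $d$ can be cut into $N$ nondegenerate intervals of size at most $\varepsilon d$.*

**Proof.** If $d=0$, the chain is constant on the interval by (8). Otherwise, start at the left endpoint and cut whenever $\Delta$, measured from the previous cut, first reaches $\kappa\varepsilon d/18$. By (8), every subinterval of a resulting piece has size at most $\varepsilon d$. It therefore suffices to bound the number of cuts.

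Let $y_0,y_1,\dots,y_m$ be the initial point and the first $m$ cut points, and put

$$a_i=\frac{y_i-y_0}d,\qquad g_i=\frac{Gy_i-Gy_0}d,\qquad h_i=\frac{\langle Gy_0,y_i-y_0\rangle}{d^2}.$$

By Lemma 1, these are bounded by $C$, and for $i<j$,

$$h_j-h_i+\langle g_i,a_j-a_i\rangle\ge0,\qquad h_j-h_i+\langle g_j,a_j-a_i\rangle\ge c\varepsilon^2.$$

Suppose that $m$ can be arbitrarily large, with $\sigma$ and $\varepsilon$ fixed. A diagonal limit of the Gram matrices and of the numbers $h_i$ yields infinite bounded sequences, in some Hilbert space, that satisfy the same inequalities. Pass to a subsequence on which $a_i\rightharpoonup\bar a$, $g_i\rightharpoonup\bar g$, $\langle g_i,a_i\rangle\to b$ and $h_i$ converges. Letting $j\to\infty$ and then $i\to\infty$ gives both $\langle\bar g,\bar a\rangle\ge b$ and $b-\langle\bar g,\bar a\rangle\ge c\varepsilon^2$, a contradiction. $\square$

The twist enters through the circulation of $G$ around small loops.

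**Lemma 4.** *Let $\Gamma:[0,1]\to E$ be a closed piecewise $C^1$ curve in a three-dimensional subspace, with $\Gamma(0)=x\ne0$ and length $\ell\le\|x\|$. Put*

$$\mathsf a=\frac12\int_0^1\|(\Gamma-x)\times\Gamma'\|\,dt,\qquad\eta=\int_0^1|\langle Gx,\Gamma'\rangle|\,dt.$$

*Then*

$$\Big|\int_0^1\langle G(\Gamma),\Gamma'\rangle\,dt\Big|\le\tau\mathsf a+\frac{C\ell(\eta+\ell^2)}{\|x\|}. \tag{11}$$

**Proof.** Write $g=g_E$ and $\nu=g/\|g\|$. Split $u\times v$ into components parallel and perpendicular to $\nu$, and use $\nu\times(u\times v)=\langle\nu,v\rangle u-\langle\nu,u\rangle v$. Almost everywhere, for all $u,v\in E$, this gives

$$|\langle\operatorname{curl}g,u\times v\rangle|\le\tau\|u\times v\|+2|\langle\nu,u\rangle|\|v\|+2|\langle\nu,v\rangle|\|u\|. \tag{12}$$

On the cone $y(s,t)=x+s(\Gamma(t)-x)$, $0\le s\le1$, we have $\|y-x\|\le\ell/2$. Hence

$$|\langle\nu(y),v\rangle|\le\frac{2(|\langle Gx,v\rangle|+\ell\|v\|)}{\kappa\|x\|}\qquad(v\in E).$$

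Since $\nu$ is continuous near the cone, mollifications of $g$ satisfy (12) on it up to a uniform error $o(1)\|u\|\|v\|$. Apply Stokes' theorem to them, with $u=\Gamma(t)-x$ and $v=s\Gamma'(t)$, and pass to the limit. The bounds $\|u\|\le\ell$ and $|\langle Gx,u\rangle|\le\eta$ give (11). $\square$

Let $W_q(z)$ be the supremum of $(\sum_i\Delta(z_{t_i},z_{t_{i+1}})^q)^{1/q}$ over finite increasing sequences of parameters. It is nonincreasing in $q$.

**Lemma 5.** *There is $K_\sigma$, depending only on $\sigma$, such that every continuous chain on a compact interval with $\|z_t\|\le R$ satisfies $W_{2+K_\sigma\tau}(z)\le CR$.*

**Proof. Step 1: a subdivision principle.** Suppose that an interval is cut recursively, each piece into $N$ nondegenerate pieces, and that the pieces of level $k$ have size at most $MN^{-k/q}$. We claim that $W_q\le CN^{1/q}M$ on that interval.

If $[t_i,t_{i+1}]$ contains no piece of level $k$, it is covered by at most two adjacent ones. Its size is then at most $CMN^{-k/q}$, by (8) and Lemma 1(a). So either its size is zero, or it contains a piece of some least level $k_i$ and has size at most $CMN^{(1-k_i)/q}$. These pieces do not overlap, so $\sum_iN^{-k_i}\le1$. This proves the claim.

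**Step 2: large twist.** Apply Lemma 3 repeatedly with $\varepsilon=1/2$, taking $N\ge4$. Step 1 gives $W_{q_0}\le CR$ for $q_0=\log_2N$. This settles the case $\tau\ge\kappa/2$, provided that $K_\sigma\ge2(q_0-2)/\kappa$.

**Step 3: small twist, away from the origin.** Let $\tau<\kappa/2$, and put

$$\Lambda=2-\tau/\kappa>3/2,\qquad q_1=2/\log_2\Lambda\le2+4\tau/\kappa.$$

We claim that there is $\varepsilon_0=\varepsilon_0(\sigma)>0$ such that $W_{q_1}\le Cr$ on every interval $[s,t]$ on which $\|z\|\ge r>0$ and $d':=D(z_s,z_t)\le\varepsilon_0r^2$.

By continuity, there is $u\in(s,t)$ with $D(z_s,z_u)=D(z_u,z_t)=:d$. If $d'=0$, any $u$ will do. Lemma 1 gives $d\le Cd'$. The triangle $z_sz_uz_t$ has two sides of length at most $\sqrt{2d/\kappa}$. In the notation of Lemma 4, it has $\mathsf a\le d/\kappa$, $\ell\le C\sqrt d$ and $\eta\le Cd$, and its circulation is $2d-d'$. For small $\varepsilon_0$ we have $\ell\le r$, so

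$$\Lambda d\le d'+Cd^{3/2}/r\le d'\big(1+C_1\sqrt{d'}/r\big). \tag{13}$$

Require also that $C_1\sqrt{\varepsilon_0}\le1/8$. Then $d\le\frac34d'$, so the bisection can be repeated, and $D\le(3/4)^k\varepsilon_0r^2$ at level $k$. The correction factors in (13) therefore have a bounded product. Hence $D\le C\Lambda^{-k}r^2$ at level $k$, and the sizes are at most $C2^{-k/q_1}r$. Step 1 proves the claim.

**Step 4: summation over scales.** Let the chain be defined on $[s,t]$, with $R>0$. Let $u_j$ be the first parameter at which $\|z\|\ge2^{1-j}R$, with $u_j=t$ if there is none. Then $t=u_0\ge u_1\ge\cdots$, and $z=0$ before $\lim_ju_j$. On each nondegenerate interval $[u_{j+1},u_j]$, Lemma 1(b) gives

$$\kappa2^{-j-1}R\le\|z\|\le2^{1-j}R.$$

Lemma 3 cuts this interval into at most $C$ pieces to which Step 3 applies with $r=\kappa2^{-j-1}R$. By Lemma 1(a), continuity and Minkowski's inequality, $W_{q_1}(z)$ is at most twice the sum of its values on all the pieces. That sum is at most $C\sum_j2^{-j}R$. Taking $K_\sigma\ge4/\kappa$ completes the proof. $\square$

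**Theorem 1.** *Let $\dim H\ge3$, let $f$ be a $\sigma$-contraction with fixed point $0$, and let Assumption 1 hold. Put $R=\|x_1\|+\operatorname{dist}(0,\Omega)+\beta$. The sequence generated by Algorithm 1 converges strongly to $p_f(\Omega)$, and*

$$V_q(x)\le CR\qquad\text{for }q=2+K_\sigma\tau(f), \tag{14}$$

*where $C$ depends only on $\sigma$, $a$, $\mu$ and $\lambda_1L$.*

**Proof.** In this proof, constants may depend on those four quantities. Put $T=A+B$, $p=p_f(\Omega)$, $r_n=\|w_n-y_n\|$ and $\eta_n=\lambda_n/\lambda_{n+1}-1\ge0$. By (10), $\lambda_n\ge\min\{\lambda_1,\mu/L\}$. Thus

$$\sum_n\eta_n\le C,\qquad\|s_n-y_n\|\le\mu(1+\eta_n)r_n,\qquad v_n:=\frac{w_n-s_n}{\lambda_n}\in Ty_n. \tag{15}$$

For $k\ge0$, put $N_k=\{2^k,\dots,2^{k+1}\}$ and $\chi_k=\sum_{2^k\le n<2^{k+1}}\eta_n$. The sum of $\alpha_n$ over $2^k<n\le2^{k+1}$ lies in $[1/2,a]$.

**Step 1: an implicit comparison sequence.** Let $\xi_0=x_1$, and define $\xi_n$ by

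$$\xi_{n-1}=\xi_n+\alpha_nG\xi_n+\lambda_nu_n,\qquad u_n\in T\xi_n. \tag{16}$$

Monotonicity gives $(1+\kappa\alpha_n)\|\xi_n-p\|\le\|\xi_{n-1}-p\|+\alpha_n\|Gp\|$, so $\|\xi_n\|\le CR$. Put

$$U_n=\frac{\xi_n-\xi_{n-1}}{\alpha_n},\qquad t_n=\frac{\lambda_n}{\alpha_n},\qquad\rho_n=\frac{t_n}{t_{n+1}}=(1+\eta_n)\Big(1-\frac{\alpha_{n+1}}a\Big).$$

Then $t_nu_n=-U_n-G\xi_n$. From $\langle u_{n+1}-u_n,U_{n+1}\rangle\ge0$ and (5), we get

$$\rho_n(1+\kappa\alpha_{n+1})\|U_{n+1}\|^2\le\langle U_n,U_{n+1}\rangle+(1-\rho_n)\langle G\xi_n,U_{n+1}\rangle. \tag{17}$$

By A3, the coefficient on the left is at least $1+\kappa\alpha_{n+1}/4$. Also, $|1-\rho_n-\alpha_{n+1}/a|\le\eta_n$. Therefore

$$(1+\kappa\alpha_{n+1}/4)\|U_{n+1}\|\le\|U_n\|+CR(\alpha_{n+1}+\eta_n).$$

It follows that $\|U_n\|\le CR$ and $\|\lambda_nu_n\|\le CR\alpha_n$. Returning to (17), we obtain

$$\big(1+\tfrac\kappa2\alpha_{n+1}\big)\|U_{n+1}\|^2\le\|U_n\|^2+\tfrac2a\langle G\xi_n,\xi_{n+1}-\xi_n\rangle+CR^2\eta_n. \tag{18}$$

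**Step 2: the iterates follow $\xi_n$.** Put $\bar w_n=\xi_n+\lambda_nu_n$, $d_n=\|w_n-\bar w_n\|$ and $e_n=\|s_n-\xi_n\|$. Expand the square of $w_n-\bar w_n=s_n-\xi_n+\lambda_n(v_n-u_n)$, and use $\langle v_n-u_n,y_n-\xi_n\rangle\ge0$. With $\delta=(1-\mu^2)/2$, this gives

$$\begin{aligned}e_n^2&\le d_n^2-\|w_n-y_n-\lambda_nu_n\|^2+\|s_n-y_n\|^2\\&\le d_n^2-\delta r_n^2+C\eta_nr_n^2+CR^2\alpha_n^2.\end{aligned} \tag{19}$$

Since $\xi_n=(I+\lambda_nB)^{-1}(\bar w_n-\lambda_nA\xi_n)$ and the resolvent is nonexpansive, we also have $r_n\le C(d_n+R\alpha_n)$.

The definitions give

$$\|w_{n+1}-(I-\alpha_nG)s_n\|\le C\alpha_n(r_n+R\alpha_n),\qquad\|\bar w_{n+1}-(I-\alpha_nG)\xi_n\|\le CR\alpha_n^2.$$

The map $I-\alpha_nG$ is $(1-\kappa\alpha_n)$-Lipschitz. By convexity of the square,

$$d_{n+1}^2\le(1-\kappa\alpha_n)e_n^2+C\alpha_n(r_n^2+R^2\alpha_n^2).$$

Insert (19), and use $C\alpha_n\le\delta/2+C'\alpha_n^2$ and the bound on $r_n$. With the summable sequence $\gamma_n=\alpha_n^2+\eta_n$, we get

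$$d_{n+1}^2+\tfrac\delta2r_n^2\le(1-\kappa\alpha_n+C\gamma_n)d_n^2+CR^2\alpha_n^2. \tag{20}$$

Because $\kappa a\ge2$, the numbers $Y_n=(n+a)d_n^2$ satisfy

$$Y_{n+1}\le\Big(1-\frac1{n+a}+C\gamma_n\Big)Y_n+\frac{CR^2}{n+a}.$$

Hence $Y_n\le CR^2$, and $\|x_n-\xi_n\|\le CRn^{-1/2}$.

Summing (20) gives $\sum_{n\in N_k}r_n^2\le CR^22^{-k}$, so $\sum_{n\in N_k}r_n\le CR$. Since $\|x_{n+1}-x_n\|\le C(r_n+R\alpha_n)$, the sequence $x-\xi$ has length at most $CR$ on $N_k$. Writing $V_q(\cdot\,;N_k)$ for the variation over $N_k$, we conclude that

$$V_q(x-\xi;N_k)^2\le V_2(x-\xi;N_k)^2\le CR^22^{-k/2}. \tag{21}$$

**Step 3: $\xi_n$ follows the path of Lemma 2.** Choose $C_2$ so that the numbers $t_k^\pm=C_2^{\pm1}\lambda_12^k$ satisfy $2t_k^-\le t_n\le t_k^+/2$ for $n\in N_k$. Put

$$J_k=[t_k^-,t_k^+],\qquad z_k^\pm=z_{t_k^\pm},\qquad\ell_k=\max_{s,t\in J_k}\Delta(z_s,z_t).$$

The intervals $J_k$ split into at most $C$ families of disjoint intervals. By (8) and Lemma 5, $\|(\ell_k)\|_{\ell^q}\le CR$.

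Let $\dot z$ be the derivative of $z$ with respect to $\ln t$. By (9), $\kappa\|\dot z\|^2\le\langle Gz,\dot z\rangle$ almost everywhere. Integrate over $J_k$ and compare $Gz$ with $Gz_k^-$. The length $\mathcal L_k$ of the path over $J_k$ then satisfies $c\mathcal L_k^2\le\ell_k^2+2\ell_k\mathcal L_k$, so $\mathcal L_k\le C\ell_k$.

The parameter $t_n$ may decrease, but $\ln(t_n/t_{n+1})\le\eta_n$. The total arclength traveled is the net advance plus twice the backward part. Hence

$$\sum_{2^k\le n<2^{k+1}}\|z_{t_{n+1}}-z_{t_n}\|\le C(\ell_k+R\chi_k).$$

Monotonicity of $T$ at $\xi_n$ and $z_t$ gives

$$\langle U_n,\xi_n-z_t\rangle+\kappa\|\xi_n-z_t\|^2+(1-t_n/t)\langle Gz_t,\xi_n-z_t\rangle\le0. \tag{22}$$

Take $t=t_n$ and put $b_n=\|\xi_n-z_{t_n}\|$. Then $(1+\kappa\alpha_n)b_n\le b_{n-1}+\|z_{t_n}-z_{t_{n-1}}\|$ for $n\ge2$. Thus, for a constant $\vartheta<1$,

$$b_{2^{k+1}}\le\vartheta b_{2^k}+C(\ell_k+R\chi_k),\qquad\max_{N_k}b_n\le b_{2^k}+C(\ell_k+R\chi_k).$$

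Consequently, $\omega_k=\ell_k+\max_{N_k}b_n$ satisfies

$$\|(\omega_k)\|_{\ell^q}\le CR. \tag{23}$$

In particular $b_n\to0$, and so $x_n\to p$.

**Step 4: the length of $\xi$ on a block.** Fix $k$. For $n\in N_k$, put $m_n=\langle Gz_k^-,\xi_n-z_k^-\rangle$. Taking $t=t_k^\pm$ in (22) gives

$$m_n\ge-\omega_k\|U_n\|,\qquad\langle Gz_k^+,\xi_n-z_k^+\rangle\le2\omega_k\|U_n\|.$$

We also have

$$m_n=\langle Gz_k^-,z_k^+-z_k^-\rangle+\langle Gz_k^+,\xi_n-z_k^+\rangle+\langle Gz_k^--Gz_k^+,\xi_n-z_k^+\rangle.$$

Therefore $|m_n|\le2\omega_k\|U_n\|+3\omega_k^2$. It follows that $Q_n=\|U_n\|^2-\frac2am_n$ satisfies, for every $\varepsilon>0$,

$$\big|Q_n-\|U_n\|^2\big|\le\varepsilon\|U_n\|^2+C_\varepsilon\omega_k^2. \tag{24}$$

For $n,n+1\in N_k$, we have $\langle G\xi_n,\xi_{n+1}-\xi_n\rangle\le m_{n+1}-m_n+2\omega_k\alpha_{n+1}\|U_{n+1}\|$. Now (18), Young's inequality and (24) yield

$$\big(1+\tfrac\kappa8\alpha_{n+1}\big)Q_{n+1}\le Q_n+C\alpha_{n+1}\omega_k^2+CR^2\eta_n.$$

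Iterate this over $N_k$ and apply (24) with a small fixed $\varepsilon$. For a constant $\vartheta'<1$,

$$\|U_{2^{k+1}}\|^2\le\vartheta'\|U_{2^k}\|^2+C(\omega_k^2+R^2\chi_k),\qquad\max_{N_k}\|U_n\|^2\le C(\|U_{2^k}\|^2+\omega_k^2+R^2\chi_k).$$

Since $q\ge2$ and $(\chi_k)$ is summable, (23) shows that $(\max_{N_k}\|U_n\|)_k$ has $\ell^q$ norm at most $CR$. The length of $\xi$ on $N_k$ is at most $a\max_{N_k}\|U_n\|$. With (21), this gives

$$\Big(\sum_kV_q(x;N_k)^q\Big)^{1/q}\le CR. \tag{25}$$

**Step 5: conclusion.** We have $\|x_{2^k}-z_k^-\|\le\omega_k+CR2^{-k/2}$. Lemma 5 and (23) therefore bound the $q$-variation of $(x_{2^k})$ by $CR$. Every increment of $x$ splits into at most one increment of this subsequence and two increments inside blocks. Minkowski's inequality and (25) give (14). $\square$

**Remark 1.** If $B=0$ and $L\le\mu/\lambda_1$, then $\lambda_n=\lambda_1$ for all $n$. The inertial term is the projection of $\theta(x_n-x_{n-1})$ onto a ball, so it is continuous in the iterates. Hence Algorithm 1 is a stable method on $\mathcal F_L$.

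We turn to lower bounds. A stable method can be forced to follow any bounded chain.

**Lemma 6.** *Let $(X_n)$ be a stable method on $\mathcal F_L$, and let $(z_i)_{i\ge1}$ be a bounded chain. There are $A\in\mathcal F_L$ and $n_1<n_2<\cdots$ with $\|X_{n_i}(A)-z_i\|\le3\cdot2^{-i}$.*

**Proof.** The sets $\Omega_i=\overline{\operatorname{conv}}\{z_j:j\ge i\}$ decrease, and $p_f(\Omega_i)=z_i$. Their intersection is nonempty by weak compactness. For $0<\delta_j\le2^{-j}L$, the operator

$$A_i=\sum_{j\le i}\delta_j(I-P_{\Omega_j})=\nabla\sum_{j\le i}\tfrac{\delta_j}2\operatorname{dist}(\cdot,\Omega_j)^2$$

belongs to $\mathcal F_L$ and has zero set $\Omega_i$.

Given $A_i$, choose $n_i>n_{i-1}$ with $\|X_{n_i}(A_i)-z_i\|\le2^{-i}$. Then choose $\delta_{i+1}$ so small that $\|X_{n_j}(A_{i+1})-X_{n_j}(A_i)\|\le2^{-i}$ for all $j\le i$. The operators $A_i$ converge uniformly on bounded sets to some $A\in\mathcal F_L$. Summing the errors proves the lemma. $\square$

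**Lemma 7.** *If $\tau>0$ and $q=2+\tau/300$, there is a bounded chain $(z_i)_{i\ge1}$ with $\sum_i\|z_{i+1}-z_i\|^q=\infty$.*

**Proof. Step 1: a set on which $G$ is nearly affine.** Choose $E$ such that the quotient in (6) exceeds $0.9\tau$ on a set of positive measure, and write $g=g_E$. By the theorems of Egorov and Lusin, this set has a compact subset $Y$ of positive measure on which $g'$ is continuous and

$$g(x)=g(y)+g'(y)(x-y)+o(\|x-y\|)\quad\text{as }\|x-y\|\to0,$$

uniformly for $y\in Y$ and $x\in E$. Let $x_*\in Y$ be a density point of $Y$, and put $M=g'(x_*)$. Choose an orthonormal basis $e_1,e_2,e_3$ of $E$ such that

$$g(x_*)=\|g(x_*)\|e_3,\qquad\tau_*:=\langle Me_1,e_2\rangle-\langle Me_2,e_1\rangle>0.9\tau.$$

**Step 2: a planar curve.** Define $\rho>0$ by $2\rho^2=1+\tau/505$. Then $2^{-1/2}<\rho<3/4$. Moreover $2\rho^q>1$, because

$$\frac2{1-\log_2(1+\tau/505)}>2+\frac{2\tau}{505}>q.$$

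Let $r>0$ be small, and put $r_k=r\rho^k$. We define $\zeta_t\in\operatorname{span}\{e_1,e_2\}$ for dyadic $t\in[0,1]$, starting from $\zeta_0=0$ and $\zeta_1=re_1$. Let $[s,t]$ be a dyadic interval of level $k$, that is, of length $2^{-k}$, with midpoint $u$. Choose $\zeta_u$ at distance $r_{k+1}$ from both $\zeta_s$ and $\zeta_t$, so that the triangle $\zeta_s\zeta_u\zeta_t$ is positively oriented. This triangle has base $r_k$, height at most $r_k$ and area at least $r_k^2/4$. Write $\zeta_{st}=\zeta_t-\zeta_s$.

**Step 3: lifting the curve.** For $\xi\in E$ with $\|\xi-x_*\|\le r$, we construct points

$$y_t=y_t(\xi)=\xi+\zeta_t+h_te_3,\qquad h_0=0.$$

Put $\Theta(s,t)=\langle g(y_s),y_t-y_s\rangle+\frac12\langle M\zeta_{st},\zeta_{st}\rangle$. The heights $h_1$ and $h_u$ are determined successively by

$$\Theta(0,1)=101r^2,\qquad\Theta(s,u)=\tfrac12\Theta(s,t)+\tfrac\tau{10}r_k^2. \tag{26}$$

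Explicitly,

$$h_u=\frac{h_s+h_t}2+\psi_u(y_s),\qquad\psi_u(y)=\frac{b_u-\langle g(y),\zeta_u-\frac12(\zeta_s+\zeta_t)\rangle}{\langle g(y),e_3\rangle}, \tag{27}$$

where $b_u$ does not depend on $\xi$ and $|b_u|\le2r_k^2$.

Let $\mathbb B$ be the closed ball in $E$ of radius $6r$ about $x_*$. On $\mathbb B$ we have $\|g-g(x_*)\|\le12r$. So, for small $r$, the function $\psi_u$ is bounded by $C_*rr_k$ and is $C_*r_k$-Lipschitz on $\mathbb B$. Here $C_*$ depends only on $\|g(x_*)\|$. Likewise $h_1=\psi_1(y_0)$, where $\psi_1$ obeys these bounds with $k=0$.

Since $5/2+1<5\rho$, induction in (27) shows that, for small $r$, every interval $[s,t]$ of level $k$ satisfies

$$|h_t-h_s|\le5C_*rr_k,\qquad r_k\le\|y_t-y_s\|\le\tfrac54r_k. \tag{28}$$

The induction stays in $\mathbb B$ because $\sum_{j\ge k}\frac54r_j\le5r_k$. The same sum shows that all points with parameter in $[s,t]$ lie within $5r_k$ of $y_s$. Hence $y_t(\xi)$ extends to all $t\in[0,1]$, continuously in $(t,\xi)$.

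**Step 4: placing much of the curve in $Y$.** Let $\delta_k$ be the largest Lipschitz constant of $\xi\mapsto h_t$ among the endpoints $t$ of intervals of level $k$. Then $\delta_0\le C_*r$, and (27) gives

$$\delta_{k+1}\le\delta_k+C_*r_k(1+\delta_k).$$

For small $r$, therefore, $\delta_k\le1/2$ for all $k$. It follows that $\|y_t(\xi)-y_t(\xi')\|\ge\frac12\|\xi-\xi'\|$ for every $t\in[0,1]$.

Consequently, the set of $\xi$ with $y_t(\xi)\notin Y$ has volume at most $8\operatorname{vol}(\mathbb B\setminus Y)=o(r^3)$. By Fubini's theorem, for every sufficiently small $r$ there is a $\xi$ such that

$$\mathcal T=\{t\in[0,1]:y_t(\xi)\in Y\}$$

has measure at least $1/2$. Take such a $\xi$, and call a closed dyadic interval *good* if it meets $\mathcal T$. Ancestors of good intervals are good.

**Step 5: the gain from the twist.** Let $[s,t]$ be good, of level $k$, with midpoint $u$. By the definition of $\Theta$,

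$$\Theta(s,u)+\Theta(u,t)-\Theta(s,t)=\langle g(y_u)-g(y_s),y_t-y_u\rangle-\tfrac12\big(\langle M\zeta_{su},\zeta_{ut}\rangle+\langle M\zeta_{ut},\zeta_{su}\rangle\big).$$

Some point of $Y\cap\mathbb B$ lies within $10r_k$ of both $y_s$ and $y_u$. By Step 1 and (28), the right side equals

$$\tfrac12\big(\langle M\zeta_{su},\zeta_{ut}\rangle-\langle M\zeta_{ut},\zeta_{su}\rangle\big)+o(1)r_k^2=\tau_*\operatorname{area}(\zeta_s\zeta_u\zeta_t)+o(1)r_k^2.$$

Here $o(1)\to0$ as $r\to0$, uniformly in $\xi$ and in the good interval. Fix $r$ so small that this quantity is always at least $\tau r_k^2/5$.

By (26), both children of $[s,t]$ then have $\Theta\ge\frac12\Theta(s,t)+\frac\tau{10}r_k^2$. Since $\frac{101}2+\frac\tau{10}=101\rho^2$, induction gives $\Theta\ge101r_k^2$ on every interval of level $k$ that is either $[0,1]$ or a child of a good interval. As $\|M\|\le2$, each such interval $[s,t]$ satisfies

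$$\langle Gy_s,y_t-y_s\rangle\ge100r_k^2. \tag{29}$$

**Step 6: the chain.** Let $s<t$ each be an endpoint of some good interval. Partition $[s,t]$ into maximal dyadic intervals. There are at most two of each level.

Unless it is $[0,1]$, each of these intervals has a parent whose interior contains $s$ or $t$. That parent contains every dyadic interval having this point as an endpoint, so it is good. Thus (29) applies to all the pieces. If $k$ is their least level, the sum of their chord lengths is at most $10r_k$, by (28). Lemma 1(a) gives

$$\langle Gy_s,y_t-y_s\rangle\ge100r_k^2-(10r_k)^2=0.$$

So the endpoints of good intervals index a chain.

Choose disjoint open intervals $O_1<O_2<\cdots$ in $[0,1]$, each meeting $\mathcal T$ in positive measure. For large $k$, the interval $O_j$ contains at least $2^{k-1}|\mathcal T\cap O_j|$ good intervals of level $k$. Each has chord length at least $r_k$. Since $2\rho^q>1$, we can choose $k=k(j)$ so that the $q$th powers of these lengths sum to at least one. Listing the endpoints of all the chosen intervals in increasing order gives the required chain. $\square$

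**Theorem 2.** *Let $\dim H\ge3$, let $f$ be a contraction, and let $(X_n)$ be a stable method for $f$ on $\mathcal F_L$.*

*(a) There is $A\in\mathcal F_L$ such that $(X_n(A))$ has infinite $q$-variation for every $q\in[1,2)$.*

*(b) If $\tau(f)>0$, there is $A\in\mathcal F_L$ such that $(X_n(A))$ has infinite $(2+\tau(f)/300)$-variation.*

**Proof.** The errors in Lemma 6 are summable, so (b) follows from Lemma 7.

For (a), take a positive decreasing sequence $(\varepsilon_i)$ that is square summable but not $q$-summable for any $q<2$. Put $a_i=\sum_{j\ge i}\varepsilon_j^2$, and scale the sequence so that $16a_1+\varepsilon_1\le1/8$. Since $G$ is onto, we can choose $x_*$ such that $e=Gx_*$ is a unit vector. Put $y_i=x_*-16a_ie$. Let $z_i=y_i$ for odd $i$. For even $i$, let $z_i=y_i+\varepsilon_iv_i$, where $v_i$ is a unit vector orthogonal to $Gy_i$.

Then $\langle Gz_i,e\rangle\ge1/2$. For $i<j$ we have $a_i-a_j\ge\varepsilon_i^2$, so

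$$\langle Gz_i,z_j-z_i\rangle\ge8(a_i-a_j)-2\varepsilon_i\big(16(a_i-a_j)+\varepsilon_i\big)-2\varepsilon_i^2\ge0.$$

Thus $(z_i)$ is a bounded chain, and $\|z_{i+1}-z_i\|\ge\varepsilon_i-16\varepsilon_i^2$ for even $i$. Apply Lemma 6. $\square$

**Theorem 3.** *Let $\dim H\ge3$, and let $f$ be a contraction on $H$. The following are equivalent:*

*(i) $\tau(f)=0$.*

*(ii) There is $\Phi:H\to\mathbb R$ such that, for every nonempty closed convex set $\Omega$, the point $p_f(\Omega)$ is the unique minimizer of $\Phi$ on $\Omega$.*

*(iii) Under Assumption 1, Algorithm 1 always satisfies $V_2(x)\le CR$, with $C$ and $R$ as in Theorem 1.*

*(iv) For some $L>0$, some stable method for $f$ has finite $q$-variation for every $q>2$ and every $A\in\mathcal F_L$.*

*When these hold, $\Phi$ can be chosen continuous.*

**Proof.** Theorem 1, Remark 1 and Theorem 2 give (i) $\Rightarrow$ (iii) $\Rightarrow$ (iv) $\Rightarrow$ (i).

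**Step 1: (ii) implies (i).** If $x\preceq y$ and $x\ne y$, then $p_f([x,y])=x$, so $\Phi(x)<\Phi(y)$. Hence $\preceq$ has no cycle with distinct consecutive points.

Suppose that $g=g_E$ is differentiable at a point $x_*$ where $\langle g,\operatorname{curl}g\rangle\ne0$. Define $M$, $e_1,e_2,e_3$ and $\tau_*>0$ as in Lemma 7. Let $\zeta_j$, $j\in\mathbb Z/m\mathbb Z$, be the vertices of a positively oriented regular polygon in the unit circle of $\operatorname{span}\{e_1,e_2\}$. The sum $\Sigma=\sum_j\langle M\zeta_j,\zeta_{j+1}-\zeta_j\rangle$ tends to $\pi\tau_*$ as $m\to\infty$. Fix $m$ with $\Sigma>0$, and solve the cyclic system

$$\|g(x_*)\|(h_{j+1}-h_j)+\langle M\zeta_j,\zeta_{j+1}-\zeta_j\rangle=\Sigma/m.$$

The points $y_j=x_*+r\zeta_j+r^2h_je_3$ satisfy $\langle Gy_j,y_{j+1}-y_j\rangle=r^2\Sigma/m+o(r^2)$. For small $r$ they form a cycle, a contradiction.

**Step 2: transport along paths.** Now assume (i). For a polygonal path $\gamma:[0,1]\to H\setminus\{0\}$, consider the scalar equation

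$$r'=-\frac{\langle G(e^r\gamma),\gamma'\rangle}{\langle G(e^r\gamma),\gamma\rangle}. \tag{30}$$

It says that the lift $\Gamma=e^r\gamma$ satisfies $\langle G(\Gamma),\Gamma'\rangle=0$.

The vector $e^{-r}G(e^r\gamma)$ has norm at most $2\|\gamma\|$, has inner product at least $\kappa\|\gamma\|^2$ with $\gamma$, and is $4\|\gamma\|$-Lipschitz in $r$. So the right side of (30) and its Lipschitz constant in $r$ are bounded by $C\|\gamma'\|/\|\gamma\|$. The map $\Pi_\gamma:r(0)\mapsto r(1)$ is therefore an increasing bijection of $\mathbb R$, with bi-Lipschitz constant at most $\exp(C\int\|\gamma'\|/\|\gamma\|)$. Concatenating paths composes these maps, and reversing a path inverts its map.

**Step 3: transport depends only on the endpoints.** Fix a solid triangle that avoids $0$. Constants in this step may depend on it. Let $\gamma$ be the boundary of a subtriangle of small perimeter $\ell$. Put $x=e^{r(0)}\gamma(0)$ and $d=|r(1)-r(0)|\le C\ell$.

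Close the lift of $\gamma$ by a radial segment. The resulting loop lies in a three-dimensional subspace and has length at most $C\ell\|x\|$. Its circulation comes entirely from the radial segment and has modulus at least $cd\|x\|^2$. The quantity $\eta$ of Lemma 4 is at most $C(\ell^2+d)\|x\|^2$. Since $\tau=0$, that lemma gives $d\le C\ell(\ell^2+d)$. Thus $d\le C\ell^3$ for small $\ell$, uniformly in $r(0)$.

As in Goursat's proof of Cauchy's theorem, repeatedly divide the triangle into four. Let $d_k$ be the supremum of $|\Pi_\gamma(r)-r|$ over $r\in\mathbb R$ and the boundaries $\gamma$ of triangles of level $k$. Up to backtracking, each boundary is a product of four boundaries of the next level, conjugated by paths of length at most $C2^{-k}$. Hence $d_k\le4e^{C2^{-k}}d_{k+1}$, and $d_0\le C4^k8^{-k}$ for all large $k$. So $d_0=0$.

Now let a closed polygon avoid $0$. Because $\dim H\ge3$, some point lies outside the linear spans of all its edges. Joining this point to the edges gives solid triangles that avoid $0$. Transport around the polygon is therefore the identity, and we may write $\Pi_{x\to y}$ for transport from $x$ to $y$.

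**Step 4: the objective.** Fix a unit vector $v$, and define

$$\Phi(0)=0,\qquad\Phi(x)=\exp\big(\Pi_{x\to v}(0)\big)\quad(x\ne0).$$

The bounds in Step 2 show that $\Phi$ is continuous away from $0$. Since $\Pi_{x\to x/\|x\|}(0)=\ln\|x\|$, they also give $\Phi(x)\le C\|x\|$.

Let $x\preceq y$ with $x\ne y$. If $x=0$, then clearly $\Phi(x)<\Phi(y)$. Otherwise, the segment $\gamma(t)=x+t(y-x)$ satisfies $\langle G(\gamma),\gamma'\rangle\ge\kappa t\|y-x\|^2$, so it avoids $0$. At $r=0$, the right side of (30) is nonpositive, and it is negative for $t>0$. The solution with $r(0)=0$ thus has $r(1)<0$. Hence

$$\ln\Phi(x)=\Pi_{y\to v}(r(1))<\Pi_{y\to v}(0)=\ln\Phi(y).$$

Taking $x=p_f(\Omega)$ and $y\in\Omega\setminus\{x\}$ proves (ii). $\square$

**Remark 2.** The restriction on the dimension is needed. In the plane, $|\det(u,v)|\le|\langle\nu,u\rangle|\|v\|+|\langle\nu,v\rangle|\|u\|$ for every unit vector $\nu$. So Lemma 4 holds with $\tau=0$, and the proof of Theorem 1 gives (iii) for every contraction. However, if $f(x)=i\sigma x$ on $\mathbb C$ with $\sigma>0$, a clockwise regular polygon about $0$ with sufficiently many vertices is a cycle. Thus (ii) fails.

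## 4. Applications

Let $F:H\to\mathbb R$ be convex with Lipschitz gradient, and let $\Psi$ be proper, convex and lower semicontinuous. The problem

$$\min_{x\in H}\{F(x)+\Psi(x)\} \tag{31}$$

is (1) with $A=\nabla F$ and $B=\partial\Psi$. It includes the $\ell^1$-regularized least squares model used for image restoration in [5]. Theorem 1 limits how often the reconstruction can change appreciably, with a constant that does not depend on the number of pixels.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\varepsilon>0$ and $m=\lfloor(CR/\varepsilon)^q\rfloor$, with $C$ and $q$ as in (14). At most $m$ nonoverlapping index intervals $[i,j]$ satisfy $\|x_i-x_j\|\ge\varepsilon$. Moreover, let $\phi:\mathbb N\to\mathbb N$ satisfy $\phi(n)>n$. Then, for some $n\in\{1,\phi(1),\dots,\phi^{(m)}(1)\}$, we have $\|x_i-x_j\|<\varepsilon$ for all $i,j\in[n,\phi(n)]$.*

**Proof.** The first claim follows from (14). For the second, apply it to the $m+1$ intervals $[\phi^{(k)}(1),\phi^{(k+1)}(1)]$, $0\le k\le m$. $\square$

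Gradients have zero twist, and so do some other contractions. For a unit vector $v$, let $f(x)=\langle v,x\rangle x/(4\|x\|)$ and $f(0)=0$. This contraction has nonzero curl. Yet $Gx$ is a positive multiple of $x$, so $f$ selects the solution of least norm. The next result identifies what is special about the hypothesis $f=\nabla h$ in [5].

**Corollary 2.** *Let $\dim H\ge3$. A contraction $f$ is a gradient if and only if $f+b$ satisfies the conditions of Theorem 3 for every $b$ in some neighborhood of $0$.*

**Proof.** If $f$ is a gradient, so is $f+b$, and all its curls vanish.

Conversely, Step 1 in the proof of Theorem 3 does not use $G0=0$. Applied to $G-b$, it gives $\langle g_E-P_Eb,\operatorname{curl}g_E\rangle=0$ at every differentiability point of $g_E$, for all small $b$. Hence $\operatorname{curl}g_E=0$ almost everywhere in every $E$, and $f$ has zero circulation around every triangle. It follows that $f=\nabla h$ with $h(x)=\int_0^1\langle f(tx),x\rangle\,dt$. $\square$

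In image restoration, a natural viscosity map is a damped linear filter, possibly with a reference image added.

**Corollary 3.** *Let $\dim H\ge3$ and $f(x)=Sx+b$, where $S$ is linear and $\|S\|<1$. Then $\tau(f)=\|S-S^*\|$. In particular, the conditions of Theorem 3 hold exactly when $S$ is self-adjoint.*

**Proof.** After the translation of Section 2, each $g_E$ is linear and invertible, so it takes every direction in $E$. Its curl is constant. The essential supremum in (6) is thus $\|\operatorname{curl}g_E\|$, which is the maximum of $\langle(S-S^*)u,v\rangle$ over unit vectors $u,v\in E$. Take the supremum over $E$. $\square$

Suppose that $S$ is convolution with a real kernel $k$ on a periodic grid of at least three pixels. Then $\tau(f)=2\max|\operatorname{Im}\hat k|$, where $\hat k$ is the transfer function. Centered Gaussian, disk and box filters have zero twist, whereas a kernel that is not even has positive twist.

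Reehorst and Schniter [21] observed that the residual of a denoiser with nonsymmetric Jacobian cannot be the gradient of a regularizer. For viscosity selection by a nonsymmetric linear contraction, Corollary 3 gives more. No objective of any form describes the selection on all closed convex sets, and every stable method has infinite $(2+\|S-S^*\|/300)$-variation on some smooth convex problem. That problem is the one built in Lemma 6, and it need not be a least squares problem.

## 5. Conclusions

In Hilbert spaces of dimension at least three, a contraction selects solutions by minimizing a fixed objective exactly when its twist vanishes. This is also exactly when a stable method can guarantee finite quadratic variation. For every contraction, the infimum of the exponents that stable methods can guarantee lies between $2+\tau(f)/300$ and $2+K_\sigma\tau(f)$. The inertial viscosity Tseng method achieves the upper bound on all inclusions satisfying Assumption 1.

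The two constants do not match, and we have not found the exact exponent when $\tau(f)>0$. The constants in the upper bound are not explicit, because Lemma 3 uses compactness. That bound is proved for the weights in A3 and capped inertia, so it does not cover the parameters used in the experiments of [5].
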